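# ORTHOGONAL INVARIANCE AND THE OPTIMAL SOLUTION OF LINEAR SYSTEMS IN NON-EUCLIDEAN NORMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Traub and Woźniakowski showed that the classical algorithms make nearly optimal use of Krylov information on orthogonally invariant classes of matrices. We prove a converse for classes defined by stability or by bounded condition number in an absolute norm. Such a class requires many matrix-vector products only if, after its constant is enlarged, it contains a copy of a large orthogonally invariant class. The governing quantity is the largest dimension of a well-complemented Euclidean subspace.

The upper bounds come from one randomized algorithm which does not use the transpose. They match the lower bounds up to powers of the class constant, logarithms, and an arbitrarily small power of $H=1/(1-\rho)$, where $\rho$ bounds the spectral radius of the iteration matrix. The same factors enter the complementation constant.

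For the $\ell_p$ norm, $1<p<\infty$, put $d=n^{2/\max(p,p')}$, where $p'$ is the conjugate exponent. For sufficiently large fixed class constants and small fixed error, the classes corresponding to successive approximation, Chebyshev iteration, and bounded condition number require $\min(d,H)$, $\min(d,\sqrt H)$, and $d$ products, up to the factors just listed. Arithmetic is exact and only products are counted.

## 1. INTRODUCTION

We ask how many matrix-vector products are needed to solve a large linear system $Ax=b$ when our knowledge of $A$ is expressed in a norm other than the Euclidean one. Estimates in $\ell_p$ norms, mixed norms, and discrete Sobolev norms are examples of such knowledge.

The Euclidean case goes back to Traub and Woźniakowski [20]. Write $A=I-B$ and $H=1/(1-\rho)$. Apart from the dependence on the error, they found that the number of Krylov steps required is of order

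- $\min(n,H)$ if $\|B\|_2\le\rho$;
- $\min(n,\sqrt H)$ if, in addition, $B$ is symmetric;
- $n$ if only a bound on the condition number is known.

Their optimality theorem assumes that the class of matrices is orthogonally invariant. An example with tridiagonal matrices shows that this assumption cannot be dropped, and they ask whether Krylov information is the best information.

For invariant classes much is now known. Chou [5] and Nemirovsky [15] treated adaptive deterministic products. Lower bounds for randomized algorithms were obtained in [2], [4], [7], [18], and [21]. These proofs draw their hard matrices from rotation-invariant families. On the other side, Jambulapati et al. [12] recover preconditioners for certain symmetric classes with graph structure. This leaves a general question. Is orthogonal invariance merely convenient for proving lower bounds, or is it the reason why many products are needed?

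We show that it is the reason, for the analogues of the three classes above in any absolute norm. More generally we allow norms $\|x\|=\|Rx\|_a$, where $\|\cdot\|_a$ is absolute, at a cost polylogarithmic in the number of rows of $R$.

More precisely, let $d(\Lambda)$ be the largest dimension of a Euclidean space whose identity factors through the given normed space with constant $\Lambda$. The three formulas above remain true for arbitrary randomized adaptive products when $n$ is replaced by $d(\Lambda)$. The upper and lower bounds differ, both in a multiplicative factor and in the value of $\Lambda$, by powers of the class constant, logarithms, and $H^\eta$ with $\eta>0$ arbitrary. Theorem 5.1 is the exact statement.

In the $\ell_4$ norm, for instance, a system with bounded condition number can be solved with about $\sqrt n$ products. If the bound is a sufficiently large constant, this many are needed. The Euclidean answer is of order $n$. We know of no published result of this kind for $1<p<\infty$, $p\ne2$.

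The usual methods build a polynomial in $A$. Our algorithm instead samples the errors it would make on random problems, multiplies these samples by $A$, and takes as its next preconditioner the matrix of least norm which maps the products back to the samples. The main step is to prove that this reduces the whole error unless the space has a large well-complemented Euclidean subspace.

Several ingredients come from elsewhere. Testing a solver on its own errors is the idea of adaptive multigrid [3], and interpolating several pairs of vectors is that of multisecant updates [17]. Chains of shifted matrices and recursive preconditioning are used for graph Laplacians in [6], [12], and [13]. From the geometry of normed spaces we take the low $M^*$ estimate [16] and the random projections of Figiel and Tomczak-Jaegermann [9].

The paper is organized as follows. Section 2 defines the classes and the Euclidean dimension. Section 3 analyzes the algorithm for well-conditioned matrices, and Section 4 extends it to ill-conditioned ones. Section 5 contains the lower bounds, the main theorem, and examples. Open problems are posed in Section 6.

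Only real matrices are considered. As in [20], we count products. We make no claim about the cost of the remaining operations.

## 2. BASIC CONCEPTS

Let $\|\cdot\|$ be a norm on $\mathbb R^n$, $n\ge2$, and let $\|\cdot\|_*$ be its dual. Operator norms and $\operatorname{cond}(A)=\|A\|\|A^{-1}\|$ refer to $\|\cdot\|$. The Euclidean norm is $|\cdot|$, and $\log$ means $\log_2$. The letter $C$ denotes absolute constants which may change from line to line.

A norm is *absolute* if it depends only on the moduli of the coordinates. An absolute norm is monotone in these moduli, and its dual is absolute. We say that $\|\cdot\|$ has a *representation of size* $\bar n$ if

$$\|x\|=\|Rx\|_a \tag{2.1}$$

for an injective $\bar n\times n$ matrix $R$ and an absolute norm $\|\cdot\|_a$ on $\mathbb R^{\bar n}$. For weighted $\ell_p$, Orlicz, Lorentz, and mixed norms, $\bar n=n$. For a discrete Sobolev norm, $R$ lists values and differences. For a polyhedral norm, $\bar n$ may be taken as the number of facets.

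Let $b\neq0$ and $\alpha=A^{-1}b$. For $0<\varepsilon<1$, a vector $x$ is an *$\varepsilon$-approximation* if

$$\|x-\alpha\|<\varepsilon\|\alpha\|. \tag{2.2}$$

An algorithm knows $b$, $\varepsilon$, the norm, and a class $F$ containing $A$. It computes products $Az_1,\dots,Az_k$ and returns $x$. Each $z_j$, and $x$, may be any measurable function of the earlier products and of random numbers.

The *index* $k(F)$ is the least $k$ for which some algorithm finds an $\varepsilon$-approximation with probability at least $2/3$, for every $A\in F$ and every $b$. If products with $A^T$ are also permitted, we write $k^T(F)$. Clearly $k^T(F)\le k(F)$.

Let $K\ge1$, $M\ge1$, $0<\rho<1$, and $H=1/(1-\rho)$. Let $T_j$ be the Chebyshev polynomials. We study the classes

$$
\begin{aligned}
F_s&=\{I-B:\ \|B^j\|\le K\rho^j\ \text{ for all } j\ge0\},\\
F_c&=\{I-B:\ \|T_j(B/\rho)\|\le K\ \text{ for all } j\ge0\},\\
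F_b&=\{A:\ \operatorname{cond}(A)\le M\}.
\end{aligned}\tag{2.3}
$$

For the Euclidean norm and $K=1$, the classes $F_s$ and $F_b$ are $F_3$ and $F_6$ of [20], and $F_c$ contains the symmetric class $F_2$ of [20].

After $k$ products, successive approximation has error $B^{k+1}\alpha$ and the Chebyshev algorithm has error $T_{k+1}(B/\rho)\alpha/T_{k+1}(1/\rho)$. Since $\rho\le e^{-1/H}$ and $T_j(1/\rho)\ge\frac12e^{j/\sqrt H}$, we have

$$k(F_s)\le H\ln(K/\varepsilon),\qquad k(F_c)\le\sqrt H\,\ln(2K/\varepsilon). \tag{2.4}$$

For a matrix $X$ with $n$ rows and a standard Gaussian vector $g$, put

$$w(X)=\max_{|u|=1}\|Xu\|,\qquad \ell(X)=\mathbb E\|Xg\|. \tag{2.5}$$

Define $w_*$ and $\ell_*$ in the same way using the dual norm. Note that $w(X)=\max_{\|f\|_*\le1}|X^Tf|$ and $w(X)\le2\ell(X)$.

We can now introduce the quantity which replaces $n$. Let

$$\lambda_r=\min\{w(S)\,w_*(W):\ S,W\in\mathbb R^{n\times r},\ W^TS=I_r\},\tag{2.6}$$

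with $\lambda_r=\infty$ for $r>n$. The sequence $\lambda_r$ is nondecreasing and $\lambda_1=1$. For $\Lambda\ge1$ the *Euclidean dimension* is

$$d(\Lambda)=\max\{r:\lambda_r\le\Lambda\}. \tag{2.7}$$

A norm and its dual have the same Euclidean dimension.

**Remark 2.1**

Suppose $r\le d(K)$, and take $S,W$ from (2.6). For every $r\times r$ matrix $B'$ with $\|B'\|_2\le\rho$, the matrix $I-SB'W^T$ belongs to $F_s$. On the range of $S$ it acts as $I-B'$. In this sense $F_s$ contains a copy of the orthogonally invariant class $F_3$ of size $r$. ∎

We use two known facts about matrices with independent standard Gaussian entries. The first is Gordon's inequality [10]. For any norm, any $n\times n$ matrix $X$, and an $n\times r$ Gaussian matrix $G$,

$$\ell(X)-\sqrt r\,w(X)\le \mathbb E\min_{|u|=1}\|XGu\|\le\mathbb E\,w(XG)\le\ell(X)+\sqrt r\,w(X). \tag{2.8}$$

The second is the matrix deviation inequality [14]. Let $\mathcal T\subset\mathbb R^n$ be bounded and let $\Gamma$ be an $n\times m$ Gaussian matrix. With probability at least $1-2e^{-t^2}$,

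$$\sup_{u\in\mathcal T}\Big|\,|\Gamma^Tu|-\sqrt m\,|u|\,\Big|\le C\Big(\mathbb E\sup_{u\in\mathcal T}|g^Tu|+t\sup_{u\in\mathcal T}|u|\Big). \tag{2.9}$$

We also use the bound $\sqrt{2\ln 2N}$ for the expected largest modulus of $N$ centered Gaussian variables of variance at most one.

## 3. THE MINIMAL INTERPOLATION ALGORITHM

Let $q=\lceil\log 6n\rceil$. By John's theorem there is an $n\times n$ matrix $X_0$ such that

$$\|X_0u\|\le|u|\le\sqrt n\,\|X_0u\|\qquad\text{for all }u. \tag{3.1}$$

The *minimal interpolation algorithm* has one parameter, a block size $m$. For $t=1,\dots,q$ it draws a new $n\times m$ Gaussian matrix $\Gamma_t$ and defines

$$
\begin{aligned}
V_t&=X_{t-1}\Gamma_t,\\
P_t&=\text{an } n\times n \text{ matrix of least operator norm with } P_t(AV_t)=V_t,\\
X_t&=(I-P_tA)X_{t-1}.
\end{aligned}\tag{3.2}
$$

Ties are broken by least Frobenius norm. If the constraint cannot be met, which happens only for singular $A$, we put $P_t=0$.

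The matrices $X_t$, $t\ge1$, are never formed. We obtain $V_t$ by applying $I-P_1A,\dots,I-P_{t-1}A$ to $X_0\Gamma_t$. Stage $t$ therefore takes $tm$ products, and all stages together take at most $mq^2$.

The result is a linear operator $\Phi$. Given $y$, set $x_0=0$ and

$$x_t=x_{t-1}+P_t(y-Ax_{t-1}),\qquad \Phi y=x_q. \tag{3.3}$$

One application of $\Phi$ takes $q-1$ products, and $(I-\Phi A)X_0=X_q$.

By construction, $I-P_tA$ has norm at most $1+\operatorname{cond}(A)$ and annihilates $m$ random combinations of the columns of $X_{t-1}$. We shall show that these two properties make $X_t$ smaller than $X_{t-1}$. For an integer $r\ge1$, size is measured by

$$\mu(X)=\ell(X)+\sqrt r\,w(X),\qquad \mu_*(Z)=\ell_*(Z)+\sqrt r\,w_*(Z). \tag{3.4}$$

The first lemma is a form of the random projection argument of [9]. It holds for every norm.

**Lemma 3.1**

For all $n\times n$ matrices $X$ and $Z$,

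$$\operatorname{tr}(Z^TX)\le\pi\Big(r\,w(X)\,w_*(Z)+\frac{\mu(X)\,\mu_*(Z)}{\lambda_r}\Big). \tag{3.5}$$

**Proof**

The right side does not change when $Z$ is multiplied on the right by an orthogonal matrix. By the polar decomposition we may therefore assume that $Q=Z^TX$ is positive semidefinite. Note that $\|Q\|_2\le w(X)w_*(Z)$.

Let $G$ be an $n\times r$ Gaussian matrix and put $\sigma=\min_{|u|=1}|Q^{1/2}Gu|$. If $\sigma>0$, the matrices $S=XG(G^TQG)^{-1}$ and $W=ZG$ satisfy $W^TS=I_r$ and $w(S)\le w(XG)/\sigma^2$. Hence in all cases

$$\sigma^2\le w(XG)\,w_*(ZG)/\lambda_r .$$

The Cauchy–Schwarz inequality and the upper bound in (2.8) give

$$\mathbb E\sigma\le\sqrt{\mu(X)\mu_*(Z)/\lambda_r}.$$

The lower bound in (2.8), applied to the Euclidean norm, gives

$$\mathbb E\sigma\ge\mathbb E|Q^{1/2}g|-\sqrt{r\|Q\|_2}\ge\sqrt{(2/\pi)\operatorname{tr}Q}-\sqrt{r\,w(X)w_*(Z)}.$$

The last step uses Jensen's inequality in an eigenbasis of $Q$. Combining the two estimates and squaring yields (3.5). ∎

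Now assume (2.1). For a matrix $X$ with $n$ rows, let $s(X)$ be the $\|\cdot\|_a$ norm of the vector whose $i$-th coordinate is the Euclidean length of the $i$-th row of $RX$. Then $s$ is a norm. Fix $0<\delta\le1/3$ and put

$$L=\ln(2\bar n/\delta).$$

Observe that $q\le2L$ and $q\le2\bar n$.

**Lemma 3.2**

(i) $\sqrt{2/\pi}\,s(X)\le\ell(X)\le\sqrt{2L}\,s(X)$.

(ii) $s(\Delta X)\le\sqrt{\pi L}\,\|\Delta\|\,s(X)$ for every $n\times n$ matrix $\Delta$.

(iii) If $\operatorname{tr}(Z^TX)\le\ell_*(Z)$ for all $Z$, then $s(X)\le\sqrt{2L}$.

**Proof**

The $i$-th coordinate of $RXg$ is the length of the $i$-th row of $RX$ times a standard Gaussian variable. Jensen's inequality gives the lower bound in (i). Bounding these variables by their largest modulus gives the upper bound. Part (ii) follows from (i) and $\ell(\Delta X)\le\|\Delta\|\ell(X)$.

For (iii), choose $\omega\ge0$ in the unit ball of the dual of $\|\cdot\|_a$ whose inner product with the vector of row lengths is $s(X)$. Let the $i$-th row of $Y$ be $\omega_i$ times the normalized $i$-th row of $RX$, or zero if that row vanishes. For $Z=R^TY$ we have $\operatorname{tr}(Z^TX)=s(X)$. Moreover $\|Zg\|_*$ is at most the norm of $Yg$ in the dual of $\|\cdot\|_a$. As in (i), the expectation of the latter is at most $\sqrt{2L}$. ∎

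We are ready for the central estimate.

**Theorem 3.1**

Let the norm have a representation of size $\bar n$. Let $\Lambda\ge1$, $r=d(\Lambda)+1$, and $m\ge L$. Fix an $n\times n$ matrix $X$ and let $\Gamma$ be an $n\times m$ Gaussian matrix. With probability at least $1-\delta/(2\bar n)$, every $n\times n$ matrix $\Delta$ with $\Delta X\Gamma=0$ satisfies

$$\mu(\Delta X)\le C_1\|\Delta\|\Big(\frac{L^{3/2}}{\Lambda}+L\sqrt{\frac rm}\Big)\mu(X), \tag{3.6}$$

where $C_1\ge1$ is an absolute constant.

**Proof**

We may assume that $\mu(X)=1$. We first split $X$ into a small part and a sum of rank one matrices. Since $\lambda_r>\Lambda\ge1$ and $\sqrt r\,w(X)\le1$, Lemma 3.1 gives

$$\operatorname{tr}(Z^TX)\le\frac\pi\Lambda\,\ell_*(Z)+2\pi\sqrt r\,w_*(Z)\qquad\text{for all }Z. \tag{3.7}$$

The norm $\ell_*$ is the support function of the set of matrices satisfying the hypothesis of Lemma 3.2(iii). The norm $w_*$ is the support function of the convex hull of the matrices $vu^T$ with $\|v\|\le1$ and $|u|=1$. Both sets are compact and convex, and support functions add under Minkowski addition. Thus (3.7) and Carathéodory's theorem yield $X=X'+X''$, where

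$$s(X')\le\frac{\pi\sqrt{2L}}\Lambda,\qquad X''=\sum_{j=1}^{n^2+1}v_ju_j^T,\qquad |u_j|=1,\qquad\sum_j\|v_j\|\le2\pi\sqrt r. \tag{3.8}$$

This decomposition does not depend on $\Gamma$.

Apply (2.9) with $t=2\sqrt L$ to three sets: $\{X^Tf:\|f\|_*\le1\}$, the convex hull of the vectors $\pm u_j$, and the set of normalized nonzero rows of $RX'$. Except with probability $6e^{-4L}\le\delta/(2\bar n)$, we obtain

$$\sqrt m\,|X^Tf|\le|\Gamma^TX^Tf|+C\sqrt L\,\ell(X)\,\|f\|_*\qquad\text{for all }f, \tag{3.9}$$

$$\sqrt m\,\Big|\sum_jc_ju_j\Big|\le\Big|\Gamma^T\sum_jc_ju_j\Big|+C\sqrt L\sum_j|c_j|\qquad\text{for all }(c_j), \tag{3.10}$$

$$s(X'\Gamma)\le C\sqrt m\,s(X'). \tag{3.11}$$

Assume these inequalities, and let $\Delta X\Gamma=0$ and $\|\Delta\|=1$.

For $\|h\|_*\le1$ the vector $f=\Delta^Th$ satisfies $\|f\|_*\le1$ and $\Gamma^TX^Tf=0$. Hence (3.9) gives

$$w(\Delta X)\le C\sqrt{L/m}\;\ell(X). \tag{3.12}$$

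It remains to bound $\ell(\Delta X)$. The $i$-th row of $R\Delta X''$ is $\sum_j(R\Delta v_j)_i\,u_j^T$. Apply (3.10) to each row and then take the norm $\|\cdot\|_a$. Since this norm is absolute, the triangle inequality gives

$$\sqrt m\,s(\Delta X'')\le s(\Delta X''\Gamma)+C\sqrt L\sum_j\|\Delta v_j\|\le s(\Delta X''\Gamma)+C\sqrt{Lr}.$$

Now $\Delta X''\Gamma=-\Delta X'\Gamma$. By Lemma 3.2(ii) and (3.11),

$$s(\Delta X''\Gamma)\le C\sqrt{Lm}\;s(X').$$

Lemma 3.2(ii) also gives $s(\Delta X')\le C\sqrt L\,s(X')$. Using (3.8) we conclude that

$$s(\Delta X)\le C\Big(\frac L\Lambda+\sqrt{\frac{Lr}m}\Big).$$

Lemma 3.2(i) and (3.12) now yield (3.6). ∎

**Theorem 3.2**

Let the norm have a representation of size $\bar n$, let $\operatorname{cond}(A)\le M$, and put $\Lambda=32C_1ML^{3/2}$. For a block size depending only on the norm, $M$, and $\delta$, the minimal interpolation algorithm uses at most $\frac q2\Lambda^2d(\Lambda)$ products. With probability at least $1-\delta$,

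$$\|I-\Phi A\|\le\tfrac12. \tag{3.13}$$

**Proof**

Put $\Lambda_0=\Lambda/4$, $r=d(\Lambda_0)+1$, and $m=\lceil\Lambda_0^2r/L\rceil$. Then $m\ge L$ and $m\le4\Lambda_0^2d(\Lambda_0)/L$. Since $q\le2L$, we have $mq^2\le\frac q2\Lambda^2d(\Lambda)$.

The matrix $A^{-1}$ satisfies the constraint in (3.2). Therefore $\|P_t\|\le\|A^{-1}\|$, and $\Delta=I-P_tA$ has norm at most $2M$. Moreover $\Delta X_{t-1}\Gamma_t=0$, and $\Gamma_t$ is independent of $X_{t-1}$.

Apply Theorem 3.1 with $\Lambda_0$, conditionally on the earlier stages. Both terms in the parentheses of (3.6) are at most $1/(8C_1M)$. Hence, with probability at least $1-q\delta/(2\bar n)\ge1-\delta$,

$$\mu(X_t)\le\tfrac12\mu(X_{t-1}),\qquad t=1,\dots,q.$$

By (3.1) and $r\le n+1$ we have $\mu(X_0)\le3\sqrt n$. Using (3.1) once more,

$$\|I-\Phi A\|\le\sqrt n\,w(X_q)\le\sqrt n\,\mu(X_q)\le3n\,2^{-q}\le\tfrac12.\qquad∎$$

Given (3.13), each step $x\leftarrow x+\Phi(b-Ax)$ halves the error and takes $q$ products. Starting from $x=0$ and taking $\delta=1/3$, we obtain

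$$k(F_b)\le q\big(\Lambda^2d(\Lambda)+\log(2/\varepsilon)\big),\qquad\Lambda=CM(\log\bar n)^{3/2}. \tag{3.14}$$

The first term is the cost of constructing $\Phi$. It is paid only once for all right-hand sides.

**Remark 3.1**

Part of the argument needs no representation. For an arbitrary norm define the *Dvoretzky number*

$$D=\sup_{X\ne0}\big(\ell(X)/w(X)\big)^2 .$$

Inequality (3.12) holds for every norm, with $L=\ln(2n/\delta)$. It implies

$$\ell(\Delta X)\le C\|\Delta\|\sqrt{DL/m}\;\ell(X).$$

With $m=\lceil CM^2LD\rceil$ each stage halves $\ell(X_t)$, and then $\|I-\Phi A\|\le2\sqrt n\,\ell(X_q)\le 2n2^{-q}\le\frac12$. Thus, after the absolute constant is enlarged, Theorem 3.2 holds for every norm with $\bar n$ replaced by $n$ and $d(\Lambda)$ replaced by $D$. So do all upper bounds derived from it below.

For absolute norms Theorem 3.2 can be much stronger than this. In $\ell_p$ with $p<2$, the number $D$ is of order $n$. ∎

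## 4. ILL-CONDITIONED MATRICES

A matrix in $F_s$ or $F_c$ may have condition number of order $H$, so (3.14) does not improve on (2.4). We therefore reach $A$ through a chain of shifted matrices. All we need is

$$\|A\|\le2K,\qquad\|(A+tI)^{-1}\|\le\frac K{t+1/H}\quad\text{for all }t\ge0. \tag{4.1}$$

Both classes satisfy (4.1). The first inequality follows from $\|B\|\le K$. For $F_s$ the second follows from the Neumann series. For $F_c$ use the expansion

$$\frac1{z-x}=\sum_{j\ge0}c_jT_j(x),\qquad z>1,$$

whose coefficients are positive, decrease geometrically, and sum to $1/(z-1)$. Since the matrices $T_j(B/\rho)$ are bounded, we may substitute $x=B/\rho$. Taking $z=(1+t)/\rho$ gives (4.1).

**Theorem 4.1**

Let the norm have a representation of size $\bar n$, and let $F$ be the class of matrices satisfying (4.1). For every integer $J\ge1$,

$$k(F)\le q^J\big(\Lambda^2d(\Lambda)+\log(2/\varepsilon)\big),\qquad\Lambda=CK^2H^{1/J}\big(\ln 6\bar nJ\big)^{3/2}. \tag{4.2}$$

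**Proof**

Put $h=H^{1/J}$. Define $A_0=I$ and

$$A_j=A+t_jI,\qquad t_j=h^{-j}-1/H,\qquad j=1,\dots,J.$$

Then $A_J=A$ and $\|A_j^{-1}\|\le Kh^j$. In particular $\operatorname{cond}(A_1)\le3K^2h$. For $j\ge2$ we have $0\le t_{j-1}-t_j\le h^{-(j-1)}$, whence

$$\|A_{j-1}^{-1}A_j\|\le1+K,\qquad\|A_j^{-1}A_{j-1}\|\le1+Kh.$$

Thus $\operatorname{cond}(A_{j-1}^{-1}A_j)\le4K^2h$ for all $j\ge1$.

We construct linear operators $\Psi_j$ such that

$$\|I-\Psi_jA_j\|\le\tfrac12 \tag{4.3}$$

and one application of $\Psi_j$ takes $q^j-1$ products with $A$. Start with $\Psi_0=I$.

Suppose $\Psi_{j-1}$ has been constructed. By (4.3), $\operatorname{cond}(\Psi_{j-1}A_{j-1})\le3$. Hence the matrix $\tilde A=\Psi_{j-1}A_j$ has condition number at most $12K^2h$. A product with $\tilde A$ is computed exactly by $q^{j-1}$ products with $A$.

Apply Theorem 3.2 to $\tilde A$ with $M=12K^2h$, $\delta=1/(3J)$, and new random numbers. Let $\Phi$ be the result, and put $\Psi_j=\Phi\Psi_{j-1}$. Then (4.3) holds except with probability $\delta$. One application of $\Psi_j$ takes

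$$(q-1)q^{j-1}+q^{j-1}-1=q^j-1$$

products.

All $J$ levels succeed with probability at least $2/3$. Their construction takes at most

$$\sum_{j=1}^Jq^{j-1}\cdot\frac q2\Lambda^2d(\Lambda)\le q^J\Lambda^2d(\Lambda)$$

products. Each step $x\leftarrow x+\Psi_J(b-Ax)$ then takes $q^J$ products and halves the error. This proves (4.2). ∎

## 5. OPTIMALITY

We now show that the Euclidean dimension also gives lower bounds. The main result is

**Theorem 5.1**

There are absolute constants $c_0,C>0$, and for each $\eta>0$ a constant $c=c(\eta)$, with the following property. Let the norm have a representation of size $\bar n$, and put

$$\Theta=c\,H^\eta(K\log\bar n)^c,\qquad\Lambda=CM(\log\bar n)^{3/2}.$$

(i) If $\varepsilon\le1/(2K)$, then

$$c_0\min\big(d(K),H\big)-2\le k^T(F_s)\le k(F_s)\le\Theta\min\big(d(\Theta),H\big)\log\frac2\varepsilon .$$

(ii) If $K\ge3$ and $\varepsilon\le1/(2K)$, then

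$$c_0\min\big(d(K/3),\sqrt H\big)-2\le k^T(F_c)\le k(F_c)\le\Theta\min\big(d(\Theta),\sqrt H\big)\log\frac2\varepsilon .$$

(iii) If $M\ge9$ and $\varepsilon\le1/\sqrt M$, then

$$\tfrac14\,d\big(\sqrt M/3\big)\le k(F_b)\le\lceil\log6n\rceil\Big(\Lambda^2d(\Lambda)+\log\frac2\varepsilon\Big).$$

The upper bounds hold for all $0<\varepsilon<1$. The lower bounds hold for every norm.

**Proof**

The upper bound in (iii) is (3.14). The upper bounds in (i) and (ii) follow by taking the better of (2.4) and (4.2), with $J=\lceil2/\eta\rceil$.

For the lower bounds let $\lambda$ denote $K$, $K/3$, and $\sqrt M/3$ in the three cases. Take $r\le d(\lambda)$ and $n\times r$ matrices $S,W$ with $W^TS=I_r$ and $w(S)w_*(W)\le\lambda$. Let $U$ be a Haar distributed orthogonal $r\times r$ matrix, and let $b=Se_1$. Define $A$ and $y$ by

$$
\begin{aligned}
&\text{(i)}&A&=I-\rho SUW^T,&y&=(I-\rho U)^{-1}e_1,\\
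&\text{(ii)}&A&=I-\rho S\bar UW^T,&y&=(I-\rho\bar U)^{-1}e_1,\qquad\bar U=\tfrac12(U+U^T),\\
&\text{(iii)}&A&=I+S(U-I)W^T,&y&=U^Te_1 .
\end{aligned}
$$

In each case $A$ belongs to the required class. For (i) this is Remark 2.1. For (ii),

$$T_j(S\bar UW^T)=T_j(0)I+S\big(T_j(\bar U)-T_j(0)I\big)W^T$$

has norm at most $1+2\lambda\le K$. For (iii), both $A$ and $A^{-1}=I+S(U^T-I)W^T$ have norm at most $3\lambda=\sqrt M$.

In each case $\alpha=Sy$. If $x$ is an $\varepsilon$-approximation, then $\hat y=W^Tx$ satisfies

$$|\hat y-y|\le w_*(W)\|x-\alpha\|<\varepsilon\lambda|y|\le\tfrac12|y|. \tag{5.1}$$

In cases (i) and (ii), a product with $A$ or $A^T$ is simulated by one or two products, respectively, with $U$ or $U^T$. In case (iii) a product with $A$ is simulated by one product with $U$. Since $U$ is random, we may fix the random numbers of the algorithm so that (5.1) holds with probability at least $2/3$ over $U$.

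We use a standard property of Haar measure; compare the hidden Haar theorem of [7]. Let $\mathcal V$ be spanned by the vectors submitted to $U$ and the vectors returned by $U^T$. Conditionally on the answers, $U$ is uniformly distributed among the orthogonal matrices with the observed restriction to $\mathcal V$. This follows by induction. Before a product, $U=U_0O$, where $U_0$ is known and $O$ is Haar distributed among the orthogonal maps fixing $\mathcal V$ pointwise. The product reveals at most the image or preimage under $O$ of one vector of $\mathcal V^\perp$. Given that vector and its image or preimage, $O$ is uniform on a coset of the corresponding stabilizer.

*Case (iii).* Take $r=d(\lambda)$ and suppose that $k<r/4$. We may assume that the vectors $z_1,\dots,z_k$ submitted to $U$ are orthonormal. Their images then form a uniformly random orthonormal system. Write $y=y'+y''$ with $y'\in\mathcal V$ and $y''\perp\mathcal V$. Then

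$$\mathbb E|y'|^2=\sum_j\mathbb E(e_1^TUz_j)^2=k/r .$$

Hence $|y''|<\frac12$ has probability at most $4k/(3r)<\frac13$.

The answers determine $y'$ and $|y''|$, and the conditional distribution of $y''$ is symmetric. If $|y''|\ge\frac12$, then (5.1) cannot hold for both $y'+y''$ and $y'-y''$. The probability of (5.1) is therefore less than $\frac12+\frac12\cdot\frac13=\frac23$, a contradiction.

*Cases (i) and (ii).* Let $a=1$ and $a=2$, respectively. Take $r$ even and assume $H\ge2$. If $ak<r$, then $\mathcal V^\perp\ne0$, and a reflection in $\mathcal V^\perp$ shows that $\det U$ is a fair sign independent of the answers. We prove that (5.1) nevertheless predicts $\det U$ when $H$ is large.

Given its determinant, the distribution of $U$ is invariant under orthogonal conjugation. In estimating $|y|$ we may thus replace $e_1$ by a uniformly random unit vector $\xi$ independent of $U$.

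Suppose $\det U=-1$. Since $r$ is even, $U$ has a unit eigenvector $v$ with eigenvalue $1$. Then $|y|\ge H|v^T\xi|$. The probability that $|v^T\xi|\le\tau/\sqrt r$ is at most $\tau$. Hence, with probability at least $0.95$,

$$|y|\ge\frac H{20\sqrt r}. \tag{5.2}$$

Suppose $\det U=1$. The eigenvalues are $e^{\pm i\theta_j}$, $1\le j\le r/2$, with $\theta_j\in[0,\pi]$. By Weyl's integration formula (see [11]), the expected number of angles per unit length at $\theta$ is

$$\frac1\pi\Big(1+2\sum_{j=1}^{r/2-1}\cos^2j\theta\Big)\le\frac r\pi .$$

Let $\mathcal E$ be the event that all angles exceed $\theta_0=1/(20r)$. Its probability is at least $0.98$. Since $\rho\ge\frac12$,

$$|1-\rho e^{i\theta}|\ge\theta/\pi,\qquad1-\rho\cos\theta\ge(\theta/\pi)^2 .$$

Averaging first over $\xi$ and then over $U$ gives

$$\mathbb E\big[|y|^2\,1_{\mathcal E}\big]\le\frac2r\int_{\theta_0}^\pi\Big(\frac\pi\theta\Big)^{2a}\frac r\pi\,d\theta\le Cr^{2a-1}.$$

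By Markov's inequality there is an absolute constant $C_2\ge1$ such that, with probability at least $0.95$,

$$|y|\le C_2r^{a-1/2}. \tag{5.3}$$

Let $H\ge60C_2r^a$. Then the bound in (5.2) is at least three times the bound in (5.3). Guess that $\det U=1$ exactly when $|\hat y|\le\frac32C_2r^{a-1/2}$. By (5.1) this guess is right with probability at least $\frac23-0.05>\frac12$. Hence $ak\ge r$.

This holds for every positive even $r\le\min\big(d(\lambda),(H/(60C_2))^{1/a}\big)$, which proves the lower bounds in (i) and (ii). ∎

Part (i) and Remark 2.1 give the converse announced in the Introduction. If $F_s$ has index $k$, then the class obtained by raising $K$ to $\Theta$ contains a copy of the orthogonally invariant class $F_3$ of size at least $k/(\Theta\log(2/\varepsilon))$.

We illustrate the theorem by computing the Euclidean dimension of several norms. The estimates are classical in substance [1], [8], [9]. We derive them here because they follow quickly from Lemma 3.1.

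**Example 5.1** THE $\ell_p$ NORMS

Let $1<p<\infty$, $1/p+1/p'=1$, and $\bar p=\max(p,p')$. We claim that

$$d(\Lambda)\le\pi\Lambda^2n^{2/\bar p}\ln2n,\qquad d\big(22\sqrt{\bar p}\big)\ge\big\lfloor n^{2/\bar p}/(2\pi)\big\rfloor. \tag{5.4}$$

By duality we may assume $p\ge2$.

Let $W^TS=I_r$, $w(S)=1$, and $w_*(W)\le\Lambda$. The rows of $S$ have length at most one. Therefore

$$\sqrt{2r/\pi}\le\mathbb E|g|\le\Lambda\,\mathbb E\|Sg\|_p\le\Lambda n^{1/p}\sqrt{2\ln2n},$$

which is the first inequality.

For the second, let $r=\lfloor n^{2/p}/(2\pi)\rfloor$, which we may assume positive. Apply Lemma 3.1 with $X=Z=I$. Here

$$w(I)=1,\quad w_*(I)=n^{1/2-1/p},\quad\mu(I)\le(\sqrt p+1)n^{1/p},\quad\mu_*(I)\le2n^{1-1/p}.$$

Thus $n\le n/2+2\pi(\sqrt p+1)n/\lambda_r$, and $\lambda_r\le22\sqrt p$.

Now fix $p$, $K\ge66\sqrt{\bar p}$, $M\ge66^2\,\bar p$, and $\varepsilon$ as in Theorem 5.1. Up to constants, powers of $\log n$, and, in the first two formulas, a factor $H^\eta$, we get

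$$k(F_s)\approx\min\big(n^{2/\bar p},H\big),\qquad k(F_c)\approx\min\big(n^{2/\bar p},\sqrt H\big),\qquad k(F_b)\approx n^{2/\bar p}. \tag{5.5}$$

For $p=2$ these are the formulas of [20]. For every other $p$, successive approximation is nearly optimal only until $H$ reaches $n^{2/\bar p}$. Beyond that point the index almost stops growing. Products with the transpose do not change the first two formulas. ∎

**Example 5.2** BLOCK NORMS

Split $x$ into blocks of length $\beta$, and let $\|x\|$ be the largest Euclidean length of a block. A single block shows that $d(1)\ge\beta$.

If $w(X)=1$, the length of each block of $Xg$ is a $1$-Lipschitz function of $g$ with mean at most $\sqrt\beta$. Gaussian concentration gives $D\le C(\beta+\log n)$.

Take $K=1$, so that $F_s=\{I-B:\|B\|\le\rho\}$, and fix $\varepsilon\le\frac12$. By Theorem 5.1 and Remark 3.1, the index is $\min(\beta,H)$ up to constants, $H^\eta$, and powers of $\log n$. The size of a block matters, while the number of blocks hardly does. ∎

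**Example 5.3** MATRIX EQUATIONS

Let the unknown be a $\nu\times\nu$ matrix, so that $n=\nu^2$, and use the Schatten $p$-norm with $2\le p\le\infty$.

If $w(X)=1$, then $\xi^T(Xg)\zeta$ has variance at most one for all unit vectors $\xi,\zeta$. Taking a maximum over two $\frac14$-nets, each of size at most $9^\nu$, shows that the expected spectral norm of $Xg$ is at most $C\sqrt\nu$. Hence $D\le C\nu^{1+2/p}$.

Conversely, let $r=\lfloor\nu^{1+2/p}/(2\pi)\rfloor\ge1$, and take $X=Z=I_n$ in Lemma 3.1. Then

$$w(I)=1,\quad w_*(I)=\nu^{1/2-1/p},\quad\mu(I)\le3\nu^{1/2+1/p},\quad\mu_*(I)\le2\nu^{3/2-1/p},$$

and therefore $\lambda_r\le12\pi$. By Remark 3.1 and the lower bounds of Theorem 5.1, formulas (5.5) hold with $\nu^{1+2/p}$ in place of $n^{2/\bar p}$, for sufficiently large fixed $K$ and $M$.

As an application, consider the generalized Stein equation

$$Y-\sum_iB_i^TYB_i=Q,\qquad\sum_iB_i^TB_i\preceq\rho I .$$

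It belongs to $F_s$ for $p=\infty$ and $K=1$. Its $\nu^2$ unknowns can be found to relative error $\varepsilon$ in the spectral norm with $O\big(\nu H^\eta(\log2\nu)^{c}\log(2/\varepsilon)\big)$ applications of the operator, where $c$ and the implied constant depend only on $\eta$. The number of terms in the sum is irrelevant. ∎

**Example 5.4** DETERMINISTIC ALGORITHMS

We show that the upper bounds need randomization. Consider the $\ell_p$ norm, $K=1$, and a deterministic algorithm computing $k$ products $Az_j$, where $(k+1)(k+4)\le2n$.

Choose disjoint index sets $I_0,\dots,I_{2k+1}$, where $I_t$ has $t+1$ elements for $t\le k$ and one element for $t>k$. We define vectors $u_t,v_t$ supported in $I_t$ with

$$\|u_t\|_{p'}=\|v_t\|_p=u_t^Tv_t=1 .$$

For $t=0$ and $t>k$ both are the coordinate vector. Put $b=v_0$. When $z_t$ is submitted, choose $u_t$ orthogonal to $z_1,\dots,z_t$, and then choose $v_t$. Let

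$$B_\pm=\rho\sum_{t=1}^{2k+1}\sigma_tv_tu_{t-1}^T,$$

where $\sigma_{k+1}=\pm1$ and the other $\sigma_t$ equal $1$. Since the supports are disjoint, $\|B_\pm\|_p\le\rho$.

The terms with $j<t\le k+1$ vanish on $z_j$. Each product can therefore be answered when it is requested, and the answer is the same for both signs. The two solutions are

$$\alpha_\pm=\sum_{t=0}^{k}\rho^tv_t\pm\sum_{t=k+1}^{2k+1}\rho^tv_t .$$

The norm of the second sum is $\rho^{k+1}$ times that of the first. Hence the relative error is at least $\rho^{k+1}/2$ for one of the signs.

It follows that a deterministic algorithm needs at least

$$\min\big(\lfloor\ln(2\varepsilon)/\ln\rho\rfloor,\ \sqrt{2n}-3\big)$$

products. Take $\bar p>4$, $H=\sqrt n$, and $\varepsilon=\frac14$. The deterministic count is then at least of order $\sqrt n$, whereas $k(F_s)\le n^{2/\bar p+o(1)}$. ∎

## 6. OPEN PROBLEMS

The representation (2.1) was used only in Lemma 3.2 and in the proof of Theorem 3.1. Some norms have no representation of moderate size. For them we have only Remark 3.1, which counts all Euclidean subspaces, whether complemented or not. We propose

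**Conjecture 6.1**

Parts (i) and (ii) of Theorem 5.1 hold for every norm on $\mathbb R^n$, with $\bar n$ replaced by $n$. ∎

The trace norm on $\nu\times\nu$ matrices is a natural test. The conjecture predicts that about $\nu$ products suffice without the transpose.

A second problem concerns small values of $K$. The upper bounds of Example 5.1 apply to contractions, $\|B\|_p\le\rho$, but the lower bounds need $K$ to be a sufficiently large constant. We do not know whether, for fixed $1<p<\infty$ with $p\ne2$, contractions are substantially easier than (5.5) indicates.

Finally, there is the cost of the operations other than products, which [20] calls the combinatory complexity. Each $P_t$ in (3.2) is the solution of a convex minimization problem, but its objective is an operator norm which may be hard to evaluate. It would be interesting to know whether (5.5) can be attained with a number of arithmetic operations per product which is nearly linear in $n$.
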